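# Prescribed tracking by identical unsynchronized loops under unknown nonsingular coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autopilots are built from separate loops, while structure-free control theory normally assumes that every input pushes its own coordinate in a known direction. We remove this assumption. One scalar feedback law, copied into every loop, keeps the tracking error of an Euler–Lagrange system inside any prescribed envelope after a prescribed time, with a continuous bounded input. The unknown input coupling must be nonsingular, Lipschitz in the state and of bounded variation in time, uniformly for bounded errors. The loops have no model, network, identifiers or synchronized timers. For stations with several inputs and outputs we give a sufficient algebraic condition on the coupling. For constant plants and deterministic, locally Lipschitz or sampled laws, it is also necessary. These are solvability results: they assume exact local position and velocity measurements and ideal actuators.

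## I. Introduction

A unified autopilot should fly vehicles of different structures with the same code. Li, Liu and Baldi [1] approach this goal with an adaptive boundary-layer law that uses only general Euler–Lagrange (EL) properties. Their theorem concerns a centralized law and an identity input matrix. Their validation augments five separately tuned loops of a fixed-wing aircraft, in which one actuator affects several coordinates. An important piece of structural knowledge therefore remains: someone must decide which actuator serves which loop, with which sign, and whether the cross-couplings are tolerable.

Existing methods remove only part of this knowledge. Decentralized adaptive designs [2], [3] let each input act on its own subsystem and restrict the interconnections. Funnel and prescribed-performance designs [4]–[7] need no model, but impose a definiteness condition on the input gain. An unknown constant nonsingular gain can be handled by a centralized search [8], and dither methods give semiglobal practical results [9], [10]. For *known linear* plants, time-varying local controllers can signal through the plant, and the remaining obstruction is understood [11]–[13]. None of these results covers separate loops around an unknown nonlinear plant whose coupling changes sign or connectivity under persistent disturbances.

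This work determines when such loops can succeed, assuming exact local measurements and ideal actuators. It contributes:

a) One law, identical in all loops and independent of their number, that achieves prescribed tracking from every initial state under any uniformly nonsingular coupling with the regularity of Property 1 (Theorem 1).

b) An algebraic condition for multi-channel stations. It is sufficient for nonlinear plants (Theorem 1) and, for deterministic regular laws, necessary already for known constant plants (Theorem 2). If some station has unequal numbers of inputs and outputs, identical stations are assumed to have equal timer rates.

c) A proof that, on time-invariant EL systems with one input per coordinate, the identical loops achieve asymptotic tracking with bounded input for all bounded references and disturbances whenever any controller does (Corollary 1).

Several ideas are borrowed: signalling through the plant [11], views in anonymous networks [14], synchrony patterns [15], and increasing the gain as the error nears a boundary [4], [16]. The Lusin and Stone–Weierstrass theorems are combined in a similar way for graph neural networks in [17]. The main new steps are a uniform inversion of the coupling without transposes or global information (Lemma 3), and its realization without synchronization (Lemma 4).

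Section II states the problem, Section III gives the design and its analysis, and Section IV proves necessity.

**Notations:** $|\cdot|$ is the maximum norm and $\|\cdot\|$ its induced norm. Scalar functions and the median $\operatorname{med}$ act componentwise. The dead zone is $\operatorname{dz}_\delta(y)=\operatorname{sign}(y)\max\{|y|-\delta,0\}$.

## II. Preliminaries and Problem Formulation

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=B(q)u,\tag{1}$$

with $q\in\mathbb R^n$, $u\in\mathbb R^m$, positive definite $M$, and locally Lipschitz $M,C,G,F,B$. For a reference $q_d$, put $e=q-q_d$ and $\xi=(e,\dot e)$. Then

$$\ddot e=H(t,\xi)u+f(t,\xi),\tag{2}$$

where $H=M^{-1}B$ is the *coupling*. We treat every system (2) with the following regularity.

**Property 1:** The function $f$ is measurable in $t$. On each bounded set $X$ of errors, $f$ and $H$ are bounded and Lipschitz in $\xi$, uniformly in $t$. Moreover,
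$$\|H(t,\xi)-H(t',\xi)\|\le\kappa(t)-\kappa(t'),\qquad t\ge t',\ \xi\in X,$$
for a nondecreasing $\kappa$ with $\sup_t[\kappa(t+1)-\kappa(t)]<\infty$.

System (1) has this property if $d$ is measurable and $d,q_d,\dot q_d,\ddot q_d$ are bounded. Property 1 also admits velocity-dependent actuators, payload jumps, and servos that are reversed or exchanged in flight.

The coordinates and inputs are divided among $N$ *stations*. Station $i$ measures only $e_i,\dot e_i\in\mathbb R^{n_i}$ and sets only $u_i\in\mathbb R^{m_i}$. Its *type* is a triple $(n_i,m_i,\text{tag})$ of positive integers, and stations of equal type must run the same law. The list of types is the *layout*. A layout is *square* if $n_i=m_i$ for all $i$. Identical single loops all have type $(1,1,1)$, whereas distinct tags give classical decentralized control.

A *pattern* $\pi$ is a nonempty collection of disjoint nonempty sets of stations, called classes, each containing stations of one type. The classes need not cover all stations. Let $\mathcal U_\pi\subset\mathbb R^m$ and $\mathcal Y_\pi\subset\mathbb R^n$ consist of the vectors whose blocks agree within each class and vanish outside the classes. We call $H$ *admissible* if, for every pattern,

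$$H\mathcal U_\pi\subseteq\mathcal Y_\pi\quad\Longrightarrow\quad H\mathcal U_\pi=\mathcal Y_\pi.\tag{3}$$

To quantify (3), let $\Pi_\pi$ project onto $\mathcal Y_\pi$ by averaging within classes and setting the other blocks to zero. Let $\lambda_\pi(H)$ be the norm of $(I-\Pi_\pi)H$ on $\mathcal U_\pi$. Let $\alpha_\pi(H)$ be the radius of the largest centered ball of $\mathcal Y_\pi$ contained in the image under $\Pi_\pi H$ of the unit ball of $\mathcal U_\pi$. Both are continuous in $H$. Thus the *margin*

$$\mu(H)=\min_\pi\max\{\lambda_\pi(H),\alpha_\pi(H)\}$$

is continuous, and it is positive exactly when $H$ is admissible.

**Lemma 1:** *For a square layout, $H$ is admissible if and only if it is nonsingular. In that case*
$$\tfrac12\|H^{-1}\|^{-1}\le\mu(H)\le\|H^{-1}\|^{-1}.$$

*Proof.* The pattern of all singletons gives necessity and the upper bound. Let $c=\frac12\|H^{-1}\|^{-1}$. If $\lambda_\pi(H)<c$, then $|\Pi_\pi Hv|\ge c|v|$ on $\mathcal U_\pi$. Since $\dim\mathcal U_\pi=\dim\mathcal Y_\pi$, this gives $\alpha_\pi(H)\ge c$. ∎

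**Property 2:** For each bounded $X$, $\inf_{t\ge0,\,\xi\in X}\mu(H(t,\xi))>0$.

Each station has a timer. It starts from an arbitrary value and runs $\omega_i(t)$ times as fast as commanded.

**Property 3:** The unknown rates $\omega_i$ are positive, bounded and bounded away from zero. Their total variations over unit intervals are uniformly bounded. If the layout is not square, stations of equal type have equal rates.

**Remark 1 (Meaning of admissibility).** The crossed plant $\ddot e_1=u_2$, $\ddot e_2=u_1$ is admissible, although neither loop acts on its own coordinate. With distinct tags, (3) says that a group of stations that influences nobody else must have full authority over its own coordinates. With equal tags it also excludes traps caused by symmetry. For example, give two stations the inputs $(a_i,b_i)$, and let $\ddot e_1=a_1-a_2$, $\ddot e_2=b_1-b_2$. This coupling is admissible exactly when the tags differ.

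Fix $T>0$ and a continuous envelope $\psi:[0,\infty)\to(0,\infty)$, which may tend to zero. Each station adds to its reference a transition $r_i$ with Lipschitz derivative, such that $r_i(0)=e_i(0)$, $\dot r_i(0)=\dot e_i(0)$, and $r_i=0$ after $T$. A cubic on $[0,T]$ suffices. The references and the envelope are commands given as functions of $t$.

**Problem:** Find a local law for each type, independent of the plant and of the layout, such that $u$ is continuous and bounded and

$$|e(t)-r(t)|\le\psi(t),\qquad|\dot e(t)-\dot r(t)|\le\psi(t),\qquad t\ge0.\tag{4}$$

## III. Sliding Surface and Layered Control Design

A sliding variable first reduces the problem to keeping a first-order system in a cube. We then show that identical stations can approximately invert an unknown coupling (Sect. III-A), realize this inversion in one boundary layer (Sect. III-B), and nest the layers (Sect. III-C).

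Define
$$\rho(t)=\inf_{t'\ge0}\Big[\min\{1,\psi(t')/3\}+\tfrac14\max\{t'-t,0\}\Big].$$
This function is Lipschitz, with $0<\rho\le\min\{1,\psi/3\}$ and $-\frac14\le\dot\rho\le0$ almost everywhere. With $z=e-r$, put

$$s=\frac{\dot z}{\rho}+\frac{z}{\rho^2},\qquad \tau=\int_0^t\frac{dt'}{\rho(t')}.\tag{5}$$

Station $i$ can compute $s_i$, and $s(0)=0$. A prime on a signal denotes $d/d\tau$.

**Lemma 2:** *As long as $|s|\le1$, we have $|z|\le2\rho^2$ and $|\dot z|\le3\rho$, so (4) holds. Moreover,*

$$s'=Hu+\varphi,\qquad|\varphi|\le|f|+|\ddot r|+5.\tag{6}$$

*Proof.* The variable $\zeta=z/\rho^2$ satisfies $\zeta'=s-(1+2\dot\rho)\zeta$ and $\zeta(0)=0$. Since $1+2\dot\rho\ge\frac12$, we get $|\zeta|\le2$ and $|\dot z|/\rho=|s-\zeta|\le3$. Differentiating (5) gives
$$\varphi=f-\ddot r+(1-\dot\rho)\dot z/\rho-2\dot\rho\zeta,$$
and the bound follows. ∎

The timers are commanded to run at rate $1/\rho$, which is constant if $\psi$ is. Their readings $\theta_i$ therefore satisfy $\theta_i'=\omega_i$. Write $\Omega=\operatorname{diag}(\omega_iI_{n_i})$. The coupling seen in local time is $A=\Omega^{-1}H$.

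### A. Inverting an unknown coupling

For a positive integer $\ell$, let $\mathcal K_\ell$ be the set of matrices $A$, together with their layouts, such that $N$ and all entries of the types are at most $\ell$, $\|A\|\le\ell$, and $\mu(A)\ge1/\ell$. It is a finite disjoint union of compact sets.

A *circuit* of depth $J$ assigns to each of these types polynomial maps $g_1,\dots,g_J$ without constant terms. Its *run* on $(A,x)$, where $x\in\mathbb R^n$, is

$$v_{j,i}=g_j(x_i,y_{1,i},\dots,y_{j-1,i}),\qquad y_j=Av_j,\qquad j=1,\dots,J.\tag{7}$$

Here station $i$ uses the maps of its own type.

**Lemma 3:** *For every $\ell$ there is a circuit such that $|Av_J-x|\le\frac14$ for all $A\in\mathcal K_\ell$ and all $|x|\le1$.*

*Proof.* Let $\mathcal I$ be the compact space of these instances $\iota=(A,x)$. A *point* is a pair $(\iota,i)$, where $i$ is a station of $\iota$. A *feature* is a real function of points of the form
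$$\gamma(\iota,i)=g(x_i,y_{1,i},\dots,y_{J,i}),$$
for some circuit and some type-dependent polynomial $g$ without constant term.

Two circuits can be run one after the other. Hence the features form an algebra of continuous functions, closed under multiplication by functions of the type. Appending a step that sends $\gamma$ through one input shows that each entry of

$$(\iota,i)\longmapsto\sum_k A_{ik}\,\gamma(\iota,k)\tag{8}$$

is again a feature. Here the blocks $A_{ik}$ are padded with zeros to size $\ell\times\ell$.

Call two points equivalent if all features agree on them, and call a point *null* if all features vanish on it. A *view* is an equivalence class of non-null points. Points with the same view have the same type and the same $x_i$. Null points have $x_i=0$.

*Step 1: a matrix indexed by views.* For a point $(\iota,i)$ and a view $\nu$, consider

$$\sum_{k:\,(\iota,k)\in\nu}A_{ik}.\tag{9}$$

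Only finitely many views occur in any two given instances. The algebra separates views, and on each view some feature is nonzero. It therefore contains a feature equal to $1$ on $\nu$ and to $0$ on the other views occurring in these instances. Inserting this feature in (8) shows that (9) vanishes at null points and otherwise depends only on the view $\nu'$ of $(\iota,i)$. Denote it by $\hat A_{\nu'\nu}$.

Draw an edge $\nu\to\nu'$ when $\hat A_{\nu'\nu}\ne0$. If a view occurs in an instance, so do all its ancestors. In particular, it has at most $\ell$ ancestors.

*Step 2: an exact solution that depends only on views.* Let $S$ be a strongly connected component of this graph, occurring in an instance $\iota$. Let $D$ consist of $S$ and its descendants that occur in $\iota$. Group the stations with views in $D$ by view. The resulting pattern $\pi$ satisfies $A\mathcal U_\pi\subseteq\mathcal Y_\pi$, and $A$ acts on $\mathcal U_\pi$ as $\hat A_{DD}$. Thus $\lambda_\pi(A)=0$, which forces $\alpha_\pi(A)\ge1/\ell$.

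No edge leads from $D\setminus S$ into $S$. Hence the image of the unit ball under $\hat A_{SS}$ also contains the ball of radius $1/\ell$. This matrix has at most $\ell^2$ columns, so its Moore–Penrose inverse $\hat A_{SS}^{+}$ is a right inverse of norm at most $\ell^2$.

Proceeding from ancestors to descendants, define
$$v^*_S=\hat A_{SS}^{+}\Big(x_S-\sum_{\nu\notin S}\hat A_{S\nu}v^*_\nu\Big).$$
The result does not depend on how the views in $S$ are ordered. Give each station the value of its view, and give null stations the value zero. Then $Av^*=x$ in every instance. The recursion has depth at most $\ell$, so $|v^*|\le V_0$ for some $V_0$ depending only on $\ell$.

The map $\iota\mapsto v^*(\iota)$ need not be continuous, but it is Borel. Indeed, equivalence of two stations and nullity of a station are closed conditions on $\iota$. Once these relations are fixed, the presence of an edge is an open condition. So $\mathcal I$ splits into finitely many Borel sets on which the classes and edges are fixed. On each set $v^*$ is continuous, because every $\hat A_{SS}$ has full row rank.

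*Step 3: uniform approximation.* The maps $\iota\mapsto Av_J$, taken over all circuits, form a linear space $\mathcal L$ of continuous vector functions on $\mathcal I$. Suppose that $\iota\mapsto x$ is not in its uniform closure. The Hahn–Banach and Riesz theorems then give a finite vector measure $\sigma$ that annihilates $\mathcal L$ and has $\int x^Td\sigma\ne0$. Let $|\sigma|$ be the sum of the variations of its components.

Fix $0<\epsilon<1$. By Lusin's theorem, $v^*$ is continuous on a compact set $\mathcal I'$ with $|\sigma|(\mathcal I\setminus\mathcal I')<\epsilon$.

We use the general Stone–Weierstrass theorem: on a compact space, the closure of an algebra of continuous real functions contains every continuous function that is constant on its equivalence classes and vanishes at its common zeros. It follows that each input coordinate of $v^*$, taken as zero where absent, is within $\epsilon$ of a feature on the points over $\mathcal I'$.

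Compose each such feature with a polynomial without constant term that approximates clipping to $[-V_0,V_0]$ within $\epsilon$ on the whole range of the feature. The resulting features are the coordinates of the last input $v$ of a circuit. They satisfy $|v|\le V_0+1$ on $\mathcal I$ and $|v-v^*|\le2\epsilon$ on $\mathcal I'$. Therefore
$$\Big|\int x^Td\sigma\Big|=\Big|\int\big(A(v^*-v)\big)^Td\sigma\Big|\le\ell\epsilon\,\big(2|\sigma|(\mathcal I)+2V_0+1\big).$$
Letting $\epsilon\to0$ gives a contradiction. ∎

**Remark 2 (Nonlinearity is needed).** For identical single loops, a linear circuit gives $Av_J=p(A)x$ for a polynomial with $p(0)=0$. The mean of $p(A)$ over the planar rotations is zero, so such a circuit cannot satisfy Lemma 3 for large $\ell$.

### B. One boundary layer

The plant can perform the multiplications in (7), but the stations cannot agree on when each step takes place. We therefore run all steps at once, on sparse pulse trains with widely separated periods. A short average recovers the sum of the faster trains, and a median removes the slower ones.

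Fix $\ell$ and $0<a<\bar a<1$. Take the circuit of Lemma 3 and clip the arguments of its maps to a box containing all the runs considered there. These runs are unchanged, while the maps $g_j$ become globally Lipschitz and bounded by some $V$.

Let $\eta=1/(12\ell^5J)$. Let $w\ge0$ be continuous and $1$-periodic, with mean one and $w=0$ on $[\eta,1]$. Let $\chi$ be the odd function equal to $0$ on $[0,a]$, equal to $1$ beyond $(a+\bar a)/2$, and affine in between. Given $\delta\in(0,1)$ and $h>0$, let $\Lambda$ be the least odd integer exceeding $\max\{1/\delta,24\ell^3J\}$, and put
$$U=\ell^2/\delta,\qquad p_j=h\Lambda^{2j},\qquad W=\Lambda p_J.$$

Each station regards its sliding variable as a function of its own timer $\theta$, extended by zero before the start. With the station index omitted, the *layer* is

$$\begin{aligned}
x&=-\chi(s(\theta)),\\
y_j&=\operatorname{dz}_\delta\ \operatorname*{med}_{0\le k<W/(\Lambda p_j)}\frac{s(\theta-k\Lambda p_j)-s(\theta-(k+1)\Lambda p_j)}{U\Lambda p_j},\\
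v_j&=g_j(x,y_1,\dots,y_{j-1}),\qquad v_0=0,\\
u&=U\sum_{j=1}^J(v_j-v_{j-1})\,w(\theta/p_j).
\end{aligned}\tag{10}$$

A station whose type has an entry above $\ell$ outputs zero. Each median has an odd number of terms. The output is continuous in time and Lipschitz in finitely many present and past values of $s$. It is bounded by $\bar U=2JVU\max w$, which does not depend on $h$.

Let $\operatorname{Var}(I)$ be the sum of the total variations of $A$ and $\Omega$ on an interval $I$ of $\tau$-time.

**Lemma 4:** *The parameters $\delta,h$ can be chosen, depending only on $\ell,a,\bar a$, so that the following holds whenever $s(0)=0$ and all rates lie in $[1/\ell,\ell]$.*

*(a) If $|s|\le a$ and $|s'|\le\ell$ on $[0,\tau_1]$, the layer outputs zero there.*

*(b) Suppose that on $[0,\tau_1]$*
$$s'=\Omega(Au+b),\qquad A(\tau)\in\mathcal K_\ell,\qquad|b|\le\ell,$$
*with $u$ given by (10). Suppose also that $\operatorname{Var}(I)\le\ell$ on every subinterval of length at most $1/(\ell+\bar U)$. Then $|s|<\bar a$ on $[0,\tau_1]$.*

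*Proof.* (a) Slopes in local time are at most $\ell^2=\delta U$. Thus $x$ and all $y_j$ vanish, and so do all $v_j$.

(b) Put $P=\ell W$. The past used in (10) spans at most $P$ units of $\tau$. Call a block $[\tau_0,\tau_0+JP]$ *calm* if $\operatorname{Var}\le\delta$ on it and $x$ stays within $\delta$ of $x(\tau_0)$. Let $A_0,\Omega_0,x_0$ be the values at $\tau_0$, and let $v_j^0$ be the exact run (7) on $(A_0,x_0)$. The constants in $O(\cdot)$ below depend only on $\ell$ and the fixed maps $g_j,w$.

*Step 1: averaging.* Let $I$ be a subinterval of a calm block, of length at least $\Lambda p_j/\ell$. Suppose that on $I$ we have $v_k=v_k^0+O(\delta)$ for $k\le j$, and that all trains with index above $j$ vanish at all stations. We claim that

$$\operatorname*{mean}_I s'=U\,\Omega_0\big(A_0v_j^0+O(\delta)\big).\tag{11}$$

Every timer advances by at least $\Lambda p_j/\ell^2$ on $I$. For $k\le j$, the mean of $w(\theta_i/p_k)$ with respect to $\theta_i$ is therefore $1+O(1/\Lambda)$, whatever the phase. Since $\omega_i$ varies by at most $\delta$, the mean with respect to $\tau$ is $1+O(\delta)$. The sum in (10) then telescopes, and $u/U$ has mean $v_j^0+O(\delta)$. Finally, $u/U=O(1)$, $|b|/U\le\delta$, and $A,\Omega$ stay within $\delta$ of $A_0,\Omega_0$. This proves (11).

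*Step 2: most windows are clean.* The $j$th median of station $i$ uses consecutive windows of local length $\Lambda p_j$ and total length $W$. Consider a train of index $k>j$ at any station. The ratio of any two timer rates is at most $\ell^2$. Hence at most $\ell^2W/p_k+2\le3\ell^2W/p_k$ of its pulses meet these windows. Each pulse meets at most $\ell^2\eta p_k/(\Lambda p_j)+2$ windows.

There are at most $\ell J$ trains, and $p_k\ge\Lambda^2p_j$. The fraction of windows met by some slower train is thus at most
$$3\ell^3J\,(\ell^2\eta+2/\Lambda)<\tfrac12.$$

*Step 3: the layer follows the circuit.* We show by induction that, in a calm block,

$$v_j(\tau)=v_j^0+O(\delta)\qquad\text{for }\tau\ge\tau_0+(j-1)P.\tag{12}$$

For $j=1$ this follows from $x=x_0+O(\delta)$. Assume it up to $j<J$, and let $\tau\ge\tau_0+jP$. By Step 2, (11) applies to more than half of the windows in the $j$th median of station $i$. Dividing the increment of $s_i$ by the *local* length of a window cancels the rate $\omega_i$, up to a factor $1+O(\delta)$. So more than half of the quotients equal $(A_0v_j^0)_i+O(\delta)$. The same estimate holds for their median, and hence for $y_{j,i}$. The Lipschitz property of $g_{j+1}$ completes the induction.

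Now apply (11) with $j=J$ to the last interval of length $P$ in the block. Fix $\delta$ so small that its $O(\delta)$ term is at most $\frac14$. By Lemma 3, on that interval

$$\operatorname{mean}s'=U\,\Omega_0(x_0+E),\qquad|E|\le\tfrac12.\tag{13}$$

*Step 4: the layer is a barrier.* We have $|s'|\le Q:=\ell^2(\bar U+1)$. Put
$$L=\min\Big\{\frac{\bar a-a}{2Q},\frac1{\ell+\bar U}\Big\},\qquad K_0=J\Big(1+\frac\ell\delta\Big).$$
Choose $h$ so that $P=L/K$, where the integer $K$ is large enough that

$$JPQ\operatorname{Lip}(\chi)\le\delta,\qquad (K-K_0)\frac{U}{2\ell}>K_0Q.\tag{14}$$

Suppose that $|s|$ first reaches $\bar a$ at time $\tau_*$. Assume that a component equals $+\bar a$, the other sign being symmetric. Then $\tau_*>L$, and the corresponding component of $x$ equals $-1$ throughout $[\tau_*-L,\tau_*]$.

Divide this interval into $K$ frames of length $P$. Discard the first $J-1$ frames, and every frame that ends a block of $J$ frames with $\operatorname{Var}>\delta$. The total variation is at most $\ell$, and each frame lies in at most $J$ blocks. So at most $K_0$ frames are discarded.

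Every remaining frame ends a calm block. By (13), the component decreases there by at least $PU/(2\ell)$. In a discarded frame it increases by at most $PQ$. By (14), its value at $\tau_*-L$ exceeded $\bar a$, which contradicts the choice of $\tau_*$. ∎

### C. Control law

Put $a_k=1-2^{-k}$. For $k=1,2,\dots$, let $u^{(k)}$ be the layer of Lemma 4 for

$$\ell_k=\big\lceil k\,(1+\bar U_1+\dots+\bar U_{k-1})\big\rceil,\qquad(a,\bar a)=(a_k,a_{k+1}),\tag{15}$$

and let $\bar U_k$ be its bound. Each station applies

$$u_i=\sum_{k\ge1}u_i^{(k)}.\tag{16}$$

No plant data enter this construction. A *solution* of the closed loop is a Carathéodory solution along which only finitely many layers are nonzero on each compact time interval.

**Theorem 1:** *Under Properties 1–3, for every initial state, every $T>0$ and every envelope $\psi$, the closed loop (2), (5), (16) has a unique solution on $[0,\infty)$. This solution satisfies (4). Only finitely many layers ever act, and $u$ is continuous and bounded by a constant independent of $\psi$.*

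*For identical single loops, Property 2 requires only that $H^{-1}$ exist and be bounded for bounded errors.*

*Proof.* By Lemma 2, while $|s|\le1$ the error $\xi$ stays in a bounded set independent of $\psi$.

On this set the margin of $A=\Omega^{-1}H$ is bounded away from zero. For a square layout this follows from Lemma 1. Otherwise $\Omega$ commutes with every $\Pi_\pi$ by Property 3, so $\mu(A)\ge\mu(H)/\max_i\omega_i$.

Since $\rho\le1$, an interval of $\tau$-length at most one has $t$-length at most one. Also, $|\xi'|$ is bounded by a constant times $1+|u|$. Properties 1–3 and (6) therefore give an integer $\Theta\ge1$, independent of $\psi$ and of the input, with the following properties while $|s|\le1$. We have $A\in\mathcal K_\Theta$, the rates lie in $[1/\Theta,\Theta]$, and

$$|\Omega^{-1}\varphi|\le\Theta,\qquad|s'|\le\Theta(1+|u|),\qquad\operatorname{Var}(I)\le\Theta\Big(1+\int_I|u|\,d\tau\Big)\tag{17}$$

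for all intervals $I$ of length at most one.

Let $k=2\Theta$, and first truncate (16) after layer $k$. The truncated loop is a retarded equation with locally Lipschitz right-hand side, so it has a unique maximal solution. While $|s|\le1$,
$$s'=\Omega\big(Au^{(k)}+b\big),\qquad b=\Omega^{-1}\varphi+A\sum_{j<k}u^{(j)}.$$
By (15) and (17), $|b|\le\ell_k$ and $|u|\le\ell_k+\bar U_k$. On intervals of length at most $1/(\ell_k+\bar U_k)$ we thus have $\operatorname{Var}\le2\Theta\le\ell_k$. Lemma 4(b) gives $|s|<a_{k+1}<1$. The truncated solution is therefore bounded and global, and it satisfies (4).

Along this solution, for every $j>k$,
$$|s|<a_j,\qquad|s'|\le\Theta(1+\bar U_1+\dots+\bar U_k)\le\ell_j.$$
By Lemma 4(a), all these layers output zero. The truncated solution thus solves the full loop, with continuous input and $|u|\le\bar U_1+\dots+\bar U_k$.

On a compact interval, any other solution and this one both solve some common finite truncation. They therefore coincide. ∎

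**Remark 3 (Modularity).** The estimates use only the boundedness of $f$. Existing loops with bounded Lipschitz outputs, such as saturated PID loops, may therefore run in parallel with (16), even if they are wrongly paired.

**Remark 4 (Scope).** Law (16) monitors infinitely many layers, although finitely many act. If a bound $\Theta$ is known, the same proof shows that one layer with $\ell=2\Theta$ suffices. The circuits come from an existence argument, and no practical estimate of the amplitudes or pulse rates is claimed.

## IV. Necessity of the Coupling Condition

Call a deterministic causal local law *regular* if it has the following property. Whenever two histories $\xi_i,\tilde\xi_i$ agree up to time $t_0$, there are $t_1>t_0$ and $L$ such that
$$|u_i(t)-\tilde u_i(t)|\le L\max_{t'\le t}|\xi_i(t')-\tilde\xi_i(t')|\qquad\text{for almost all }t\le t_1.$$
This includes locally Lipschitz static and dynamic feedback, sampled laws with locally finitely many fixed sampling times, and (16) along its solutions. A solution of the Problem must work in particular with identical exact timers, so we consider that case.

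**Theorem 2:** *Let $H$ be constant and not admissible. No assignment of regular laws to types, even one designed for this $H$, gives a global solution of*
$$\ddot e=Hu+f(t),\qquad e(0)=\dot e(0)=0,$$
*with bounded $e$ and $u$ for every bounded measurable $f$.*

*Proof.* Choose a pattern with $H\mathcal U_\pi\subsetneq\mathcal Y_\pi$, and a nonzero $c\in\mathcal Y_\pi$ orthogonal to $H\mathcal U_\pi$. Let $Z$ be the set of stations in no class. A superscript $Z$ means that the blocks outside $Z$ are set to zero.

Suppose that such laws exist, and let $(e_0,u_0)$ be a solution with bounded $e_0,u_0$ for $f=0$. The disturbance
$$f=c+(Hu_0)^Z-Hu_0^Z$$
is bounded. For a corresponding solution with bounded $e,u$, put $y=e-e_0^Z$ and $v=u-u_0^Z$. Then $\ddot y=Hv+c$. Define
$$\Delta(t)=\max_{t'\le t}\big[\operatorname{dist}(y(t'),\mathcal Y_\pi)+\operatorname{dist}(\dot y(t'),\mathcal Y_\pi)\big].$$

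Suppose that $\Delta(t_0)=0$. Up to $t_0$, the stations in $Z$ have then seen the same histories as in the first run, and stations in a common class have seen equal histories. Regularity gives $\operatorname{dist}(v,\mathcal U_\pi)\le L_1\Delta$ up to some $t_1>t_0$. Hence $\operatorname{dist}(\ddot y,\mathcal Y_\pi)\le\|H\|L_1\Delta$, and Gronwall's inequality yields $\Delta(t_1)=0$.

Since $\Delta$ is continuous and $\Delta(0)=0$, it vanishes identically, and $v\in\mathcal U_\pi$ almost everywhere. Thus $c^T\ddot e=c^T\ddot y=c^Tc>0$, which contradicts the boundedness of $e$. ∎

The plant in Theorem 2 is the EL system with $M=I$, $B=H$ and $C,G,F$ zero. So no further matrix can be added to the set of coupling values allowed in Theorem 1. For single loops, the converse holds for each nonlinear plant (1) and for controllers of any kind.

**Corollary 1:** *For system (1) with $m=n$, the following are equivalent.*

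*(i) $B(q)$ is nonsingular for every $q$.*

*(ii) The identical single loops (16) solve the Problem for every initial state, every $T$ and $\psi$, all timers with Property 3, every bounded measurable $d$, and every reference with $q_d,\dot q_d,\ddot q_d$ bounded.*

*(iii) For every constant reference and constant disturbance, (1) has some trajectory with bounded input along which $e\to0$ and $\dot e\to0$.*

*Proof.* Under (i), $H^{-1}$ is bounded on compact sets, so Lemma 1 and Theorem 1 give (ii). Taking $\psi\to0$ in (ii) gives (iii).

If $B(q_0)$ is singular, choose $c\ne0$ with $c^TM(q_0)^{-1}B(q_0)=0$. Take $q_d=q_0$, and choose the constant $d$ so that $c^Tf=1$ at $\xi=0$. Along a trajectory as in (iii), equation (2) gives $c^T\ddot e\to1$. This contradicts $\dot e\to0$. ∎

## V. Conclusions and Future Work

With exact local measurements and ideal actuators, prescribed tracking of EL systems requires no knowledge of loop pairing, control signs or coupling strength. For identical single loops, a nonsingular input matrix is enough, and no centralized model-based controller achieves asymptotic tracking with bounded input on a larger class of systems (1) with $m=n$. For general stations, condition (3) identifies exactly which coupling values can be allowed. It remains open how much amplitude and bandwidth such loops must use, and whether a law with no plant bounds can tolerate a fixed level of sensor noise.
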